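# Exponentially many models on the variational Bayes regularization path

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the model selected by the variational Bayes algorithm of Ormerod, You and Müller, started from the full model, depends on the prior log-odds of inclusion $\lambda$. Our examples have $p$ equal regression coefficients of suitable size, Gaussian noise and a sample size polynomial in $p$. With high probability and for large $p$, the path passes through at least $1.46^p$ models when the predictors have correlations $0.5^{|j-k|}$. For certain nearly orthogonal designs it passes through at least $2^{(1-\varepsilon)p}$ models, whereas orthogonal designs allow at most $p+1$. We also construct a nearly orthogonal design and an interval of $\lambda$, of constant relative length, on which every change in $\lambda$ of at least $\exp(-cp/\log^2p)$ both adds and removes a variable. On the same data the Lasso path contains at most $p+1$ models.

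**Keywords and phrases:** Mean field variational Bayes, regularization path, lower bound, sensitivity to hyperparameters.

## 1. Introduction

Most variable selection methods have a parameter that controls sparsity, and the regularization path records how the fit changes with it. Plotting the path, or searching it on a grid, is useful only if the path is reasonably simple.

Ormerod, You and Müller [9] proposed a variational Bayes (VB) algorithm in which this parameter is the prior log-odds of inclusion $\lambda$. For a fixed number of predictors $p$ and fixed coefficients, they proved that the algorithm, started from the full model, finds the true model whenever $\lambda=o(n)$ and $ne^\lambda\to0$. Its inclusion probabilities then approach 0 or 1 exponentially fast in the sample size $n$. They also observed on data that the path looks like a staircase, and explained this heuristically by one threshold for each variable. That explanation suggests a nested path with at most $p+1$ models.

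We examine how far this description can be taken. Throughout, the algorithm starts from the full model. Our examples have Gaussian noise of variance $\sigma_0^2$ and a common true coefficient $b$. The signal strength $H=nb^2/\sigma_0^2$ lies between a large multiple of $\log n$ and a small multiple of $n/p$. In this setting we prove that, with high probability:

(i) For large $p$ the path contains at least $1.46^p$ models under the correlations $0.5^{|j-k|}$, a standard simulation design since [16]. For suitable designs within $\varepsilon$ of orthogonality it contains at least $2^{(1-\varepsilon)p}$ of the $2^p$ models. Each is reported with inclusion probabilities exponentially close to 0 or 1.

(ii) For another nearly orthogonal design, with $H$ of order $\log n$ and $n$ polynomial in $p$, there is an interval of $\lambda$ of constant relative length on which no step of the path is longer than $\exp(-cp/\log^2p)$.

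(iii) The true model is selected for every $\lambda\ge-(1-\varepsilon)H/2$. In the nearly orthogonal examples, the behavior in (i) and (ii) occurs at $\lambda\ge-(1+\varepsilon)H/2$, so it begins essentially where this guarantee ends.

The closest earlier results concern convex methods. Mairal and Yu [8] constructed Lasso paths with $(3^p+1)/2$ linear pieces, and Sharma [13] gave a version with polynomially many bits. Exponentially long paths for support vector machines appear in [5]. These are worst-case constructions. Li and Singer [7] proved that, for $n\ge p$, a small Gaussian perturbation of any design makes the Lasso path polynomial. The lower bounds here survive noise in both the response and the design, so their theorem has no analogue for this VB algorithm. We know of no earlier exponential lower bound for a variable selection path on noisy, well-conditioned data.

Work on VB for variable selection has mainly concerned accuracy and consistency [3, 6, 12, 18]. The stability of coordinate ascent near a fixed point is studied in [10, 11]. Sensitivity to the initial values and the update order is known empirically [3, 12], and fractal dependence on hyperparameters has been observed in neural network training [14].

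Our proofs treat one pass through the variables as a deep sigmoid network with input $\lambda$. That depth can create exponentially many oscillations is an idea from [15]. The recursion behind (i) is a form of the chaotic neuron map of [1], and (ii) encodes an angle in a ring of units, as in [2]. We show that a regression problem produces these mechanisms, that noise does not destroy them, and that later iterations preserve their output.

Section 2 recalls the algorithm and Section 3 states the results. Section 4 gives consequences for tuning, and Section 5 concludes. The proofs are in the appendices.

## 2. Bayesian linear model selection

The model of [9] is

$$
y\mid\beta,\gamma,\sigma^2\sim N(X\operatorname{diag}(\gamma)\beta,\sigma^2I),\qquad \beta_j\sim N(0,\sigma_\beta^2),\qquad \gamma_j\sim\text{Bernoulli}(\operatorname{expit}\lambda), \tag{1}
$$

with $\sigma^2\sim\text{Inverse-Gamma}(A,B)$ and $\operatorname{expit}x=1/(1+e^{-x})$. The posterior is approximated by $q(\beta)q(\sigma^2)\prod_jq(\gamma_j)$, where $q(\beta)=N(\mu,\Sigma)$, $\tau=\mathbb E_q\sigma^{-2}$ and $w_j=q(\gamma_j=1)$. We write $X_j$ for the $j$th column of $X$ and $\odot$ for the entrywise product.

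**Algorithm 1** (from [9]). Start from $\tau^{(0)}>0$ and $w^{(1)}=\mathbf 1$. Sweep $t=1,2,\dots$ has the following steps.

1. Put $w=w^{(t)}$, $W=\operatorname{diag}(w)$ and $\Omega=ww^T+W(I-W)$.
2. Put $\Sigma=[\tau^{(t-1)}(X^TX)\odot\Omega+\sigma_\beta^{-2}I]^{-1}$ and $\mu=\tau^{(t-1)}\Sigma WX^Ty$.
3. Put
$$\tau^{(t)}=\frac{2A+n}{2B+\|y\|^2-2y^TXW\mu+\operatorname{tr}\{((X^TX)\odot\Omega)(\mu\mu^T+\Sigma)\}}.$$
4. Put $w^*=w$. For $j=1,\dots,p$ in turn, replace $w_j^*$ by $\operatorname{expit}\eta_j$, where
$$
\eta_j=\lambda+\tau^{(t)}\Big[\mu_jX_j^Ty-\tfrac12\|X_j\|^2(\mu_j^2+\Sigma_{jj})-\sum_{k\ne j}X_j^TX_k\,w_k^*(\mu_j\mu_k+\Sigma_{jk})\Big]. \tag{2}
$$
5. Put $w^{(t+1)}=w^*$.

The selected model $\widehat S(\lambda)$ consists of the variables with $w_j>1/2$ at termination. We allow any stopping rule that performs at least two sweeps. This includes the rule of [9], which compares the variational objective after successive sweeps. The *path* is the map $\lambda\mapsto\widehat S(\lambda)$, and a *step* is an interval on which it is constant.

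## 3. Theory

The numbers $A,B,\sigma_\beta^2,\tau^{(0)}$ and $\sigma_0^2$ are arbitrary positive constants, while $p$ and $b$ may depend on $n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Let $\widehat G=X^TX/n$. Given a correlation matrix $G$ and a constant $\delta>0$, we use the following assumptions:

(A1) $y=bX\mathbf 1+\xi$, where $b>0$ and $\xi\sim N(0,\sigma_0^2I)$ is independent of $X$;

(A2) $H=nb^2/\sigma_0^2$ satisfies $\delta^{-3}\log n\le H\le\delta n/p$;

(A3) $\|\widehat G-G\|_\infty\le\delta$.

Main Result 2 needs a stronger form of (A3):

(A4) $\|\widehat G-G\|_\infty\le\delta/H$.

Probabilities are conditional on $X$, and "with high probability" means with probability tending to one as $n\to\infty$.

For fixed designs the assumptions can be met once $n\ge\delta^{-4}p\log n$. If the rows of $X$ are independent $N(0,G)$ vectors, with $\|G\|_{\rm op}$ bounded and $p\le n$, then $\mathbb E\|\widehat G-G\|_{\rm op}=O(\sqrt{p/n})$ [17, Theorem 4.7.1]. Since $\|\cdot\|_\infty\le\sqrt p\,\|\cdot\|_{\rm op}$, such designs satisfy (A3) with high probability if $n/p^2\to\infty$, and (A4) if $n/(pH)^2\to\infty$.

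Below, $c>0$ is a constant that does not depend on $n$, $p$, $b$ or $\lambda$. We say that Algorithm 1 *settles on* $S$ if, for every $t\ge3$,

$$
w_j^{(t)}\ge1-e^{-cH}\quad(j\in S),\qquad w_j^{(t)}\le e^{-cn}\quad(j\notin S).
$$

**Main Result 1** (Proof in Appendix B.1). *In each case below, assume (A1)–(A3) with $\delta$ sufficiently small and $p$ at least a sufficiently large constant. Then the conclusion holds with high probability.*

*(a) If $G_{jk}=0.5^{|j-k|}$, Algorithm 1 settles on at least $1.46^p$ different models as $\lambda$ ranges over $[-3H/2,-H/2]$.*

*(b) If $G_{jk}=r^{|j-k|}$ for a fixed $r\in(0,1)$, it settles on at least $e^{cp}$ different models as $\lambda$ varies.*

*(c) For every $\varepsilon\in(0,1/4]$ there are $\kappa,r\in(0,1)$ with the following property. The correlation matrix with $G_{jk}=\kappa r^{|j-k|}$ for $j\ne k$ satisfies $\|G-I\|_\infty\le\varepsilon$, and the algorithm settles on at least $2^{(1-\varepsilon)p}$ different models as $\lambda$ ranges over $[-(1+\varepsilon)H/2,-H/2]$.*

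**Remark:** The base 2 in (c) is best possible. The cause of the phenomenon is that, in the first sweep,

$$
\frac{\eta_j}{H}=\frac\lambda H+\frac12+\sum_{k<j}G_{jk}(1-w_k^*)+O(\delta). \tag{3}
$$

The staircase heuristic of [9] evaluates (2) at $w^*=\mathbf 1$, which removes the sum. The sum can be uniformly small, but it is multiplied by $H$ and passed through a sigmoid at each of the $p$ updates.

Main Result 1 leaves open the possibility that a few long steps cover nearly all values of $\lambda$. The next result shows that this can fail too.

**Main Result 2** (Proof in Appendix B.2). *Fix $\varepsilon\in(0,1/4]$ and a sufficiently small $\delta$. Let $M=\lceil H\log n\rceil$, and suppose that $T=\lfloor p/(2M)\rfloor\ge2$. There are a correlation matrix $G$ with $\|G-I\|_\infty\le\varepsilon$ and a nonrandom interval $\Lambda\subset[-(1+\varepsilon)H/2,-H/2]$ of length $2\delta H$ such that, under (A1), (A2) and (A4), the following holds with high probability.*

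*For every ordered pair $\lambda,\lambda'\in\Lambda$ with $|\lambda-\lambda'|\ge10^{1-T}H$, some variable $j$ satisfies*

$$
w_j^{(t)}(\lambda)\ge1-e^{-cH}\quad\text{and}\quad w_j^{(t)}(\lambda')\le e^{-cn}\qquad\text{for all }t\ge3.
$$

*In particular, neither of $\widehat S(\lambda)$ and $\widehat S(\lambda')$ contains the other.*

**Remark:** Take Gaussian rows, $n=p^3$ and $H=\delta^{-3}\log n$. Then every step in $\Lambda$ is shorter than $\exp(-cp/\log^2p)$. All of $\Lambda$ satisfies the conditions $\lambda=o(n)$ and $ne^\lambda\to0$ of [9]. There is no conflict with the consistency theorem of [9], which fixes $p$ and $b$ and so has $|\lambda|=o(H)$.

The last result gives the corresponding upper bounds. Part (c) applies a known criterion [4].

**Main Result 3** (Proof in Appendix B.3).

*(a) If $X^TX=nI$, then for every $y$ the models on the VB path are nested, so there are at most $p+1$ of them.*

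*For (b) and (c), fix $\varepsilon\in(0,1/4]$, let $G$ be any matrix from Main Results 1 and 2, and assume (A1)–(A3) with $\delta$ sufficiently small.*

*(b) With high probability, Algorithm 1 settles on the true model $\{1,\dots,p\}$ for every $\lambda\ge-(1-\varepsilon)H/2$.*

*(c) The supports on the Lasso path are nested, so there are at most $p+1$ of them.*

## 4. Hyperparameter selection

Suppose that the conclusion of Main Result 2 holds, and put $\Delta=10^{1-T}H$.

First, a grid sees little of the path. The values in $\Lambda$ that select a given model form a set of diameter at most $\Delta$. The models found at $N$ grid points in $\Lambda$ therefore account for at most a fraction $N10^{1-T}/(2\delta)$ of $\Lambda$. This holds even if the points are chosen adaptively.

Second, the exact posterior does not share this sensitivity. Under (1),

$$
\Big|\frac{d}{d\lambda}P(\gamma_j=1\mid y)\Big|=\Big|\operatorname{Cov}\Big(\gamma_j,\sum_k\gamma_k\,\Big|\,y\Big)\Big|\le\frac p4 .
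$$

Call $\lambda$ *accurate* if every reported $w_j$ is within $1/3$ of $P(\gamma_j=1\mid y)$. Divide $\Lambda$ into cells with lengths between $1/(2p)$ and $1/p$. At two accurate points of one cell, the values of each $w_j$ differ by at most $11/12$. For large $n$, Main Result 2 forces these points to be within $\Delta$ of each other. Hence at most a fraction $2p\Delta$ of $\Lambda$ is accurate.

## 5. Conclusion

In our examples the VB path is constant and correct up to $|\lambda|\approx H/2$. Just beyond that point, arbitrarily weak correlations can produce $2^{(1-\varepsilon)p}$ confidently selected models, or make every step in a long interval extremely short. Good conditioning and random noise are therefore not enough to justify a staircase description of the path.

The results concern the output of Algorithm 1 from the full model, which is the initialization used for the theory and the path plot in [9]. They do not cover the global variational optimum, or the search over initial values in Algorithm 2 of [9]. The examples use many coefficients of equal size. The constants are not optimized, and we make no claim about the sample sizes at which the effect becomes visible in practice.

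## Appendix A: Rescaled updates

For sweep $t$ define

$$
m=\frac\mu b,\quad \widehat g=\frac{X^Ty}{nb},\quad \alpha=\frac1{n\tau^{(t-1)}\sigma_\beta^2},\quad H_t=n\tau^{(t)}b^2,\quad Q=\widehat G\odot\Omega+\alpha I.
$$

Step 2 says that $\Sigma=Q^{-1}/(n\tau^{(t-1)})$ and $Qm=W\widehat g$. Since $\Omega_{jj}=w_j$ and $\Omega_{jk}=w_jw_k$ for $j\ne k$,

$$
\widehat G_{jj}m_j=u_j\Big(\widehat g_j-\sum_{k\ne j}\widehat G_{jk}w_km_k\Big),\qquad u_j=\frac{\widehat G_{jj}w_j}{\widehat G_{jj}w_j+\alpha}\in[0,1]. \tag{4}
$$

With $\nu_j=\widehat g_j-\sum_{k\ne j}\widehat G_{jk}w_k^*m_k$, equation (2) becomes

$$
\eta_j=\lambda+H_t\big(m_j\nu_j-\tfrac12\widehat G_{jj}m_j^2\big)-\frac{\tau^{(t)}}{\tau^{(t-1)}}\Big[\tfrac12\widehat G_{jj}(Q^{-1})_{jj}+\sum_{k\ne j}\widehat G_{jk}w_k^*(Q^{-1})_{jk}\Big]. \tag{5}
$$

Step 3 becomes

$$
\frac{2A+n}{\tau^{(t)}}=2B+\|y-bXWm\|^2+nb^2\sum_j\widehat G_{jj}w_j(1-w_j)m_j^2+\frac{\operatorname{tr}(I-\alpha Q^{-1})}{\tau^{(t-1)}}. \tag{6}
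$$

In the first sweep, $m$, $Q$ and $\tau^{(1)}$ do not depend on $\lambda$, and $w^{(2)}$ is a smooth function of $\lambda$.

## Appendix B: Proofs

Every matrix $G$ that we use satisfies $\|G\|_\infty,\|G^{-1}\|_\infty\le C_0$ for a constant $C_0$. If $\|G-I\|_\infty\le1/4$, we may take $C_0=4/3$. If $G_{jk}=r^{|j-k|}$, then $(1-r^2)G^{-1}$ is tridiagonal, with diagonal $(1,1+r^2,\dots,1+r^2,1)$ and adjacent entries $-r$. We may then take $C_0=(1+r)/(1-r)$.

Constants $c$ and $C$, and those in $O(\cdot)$, may depend on the fixed hyperparameters, on $\sigma_0$ and on the constants of the construction. They never depend on $n,p,b,\delta,\lambda,t$ or a variable's index. Vector errors are measured in the maximum norm. The constant $\delta$ is chosen last, and sufficiently small.

By (A2), the quantities $1/H$, $p/n$ and $He^{-\delta H}$ are at most $\delta$. We work on the event

$$
\|X^T\xi\|_\infty\le\delta nb,\qquad \big|\|\xi\|^2/(n\sigma_0^2)-1\big|\le\delta. \tag{7}
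$$

The first inequality fails with probability at most $2pe^{-\delta^2H/4}\to0$. The second holds with high probability by the law of large numbers. On this event $\widehat g=g+O(\delta)$, where $g=G\mathbf 1$. Apart from Result 6, all remaining arguments are deterministic.

Let $\mathcal T=[\min\{\tau^{(0)},\sigma_0^{-2}/2\},\ \max\{\tau^{(0)},2\sigma_0^{-2}\}]$. If $\tau^{(t-1)}\in\mathcal T$, then $\alpha=O(1/n)$.

**Result 1.** *In every sweep,*

$$
\frac c{w_j+\alpha}\le(Q^{-1})_{jj}\le\frac C{w_j+\alpha},\qquad |(Q^{-1})_{jk}|\le C\quad(j\ne k).
$$

*If also $\tau^{(t-1)}\in\mathcal T$ and $m=O(1)$, then $\tau^{(t)}=\sigma_0^{-2}+O(\delta)\in\mathcal T$, and*

$$
\eta_j=\lambda+H\big\{m_j\nu_j-\tfrac12m_j^2+O(\delta)\big\}-\frac{\chi_j}{w_j+\alpha},\qquad c\le\chi_j\le C. \tag{8}
$$

**Proof of Result 1:** Put $c_1=1/(2C_0)$. By (A3), $P=\widehat G-c_1I$ is positive semidefinite with bounded norm. We have $Q=D+WPW$, where $D$ is diagonal and

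$$
D_{jj}=c_1w_j^2+\widehat G_{jj}w_j(1-w_j)+\alpha\ge c_1w_j+\alpha.
$$

The diagonal bounds follow from $1/Q_{jj}\le(Q^{-1})_{jj}\le1/D_{jj}$. The Woodbury identity gives $Q^{-1}=D^{-1}-D^{-1}WP'WD^{-1}$, where

$$
0\preceq P'=P^{1/2}(I+P^{1/2}WD^{-1}WP^{1/2})^{-1}P^{1/2}\preceq P.
$$

Since $w_j/D_{jj}\le1/c_1$, the off-diagonal bound follows.

If $m=O(1)$, then (7) gives

$$
\|y-bXWm\|^2=\|\xi+bX(\mathbf 1-Wm)\|^2=\|\xi\|^2+O(npb^2).
$$

The third term in (6) is also $O(npb^2)$, and $npb^2=\sigma_0^2pH\le\sigma_0^2\delta n$. The trace in (6) lies in $[0,p]$. Hence $\tau^{(t)}=\sigma_0^{-2}+O(\delta)$, and substitution in (5) gives (8). □

**Result 2.** *If $\tau^{(t-1)}\in\mathcal T$ and $w_j^{(t)}\ge1-\delta$ for all $j$, then $m=\mathbf 1+O(\delta)$, $\tau^{(t)}\in\mathcal T$, and (3) holds in sweep $t$. In particular this applies to the first sweep.*

**Proof of Result 2:** We have $W^{-1}Qm=G\mathbf 1+O(\delta)$ and $\|W^{-1}Q-G\|_\infty=O(\delta)$. Since $\|G^{-1}\|_\infty\le C_0$, it follows that $m=\mathbf 1+O(\delta)$. Thus

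$$\nu_j=1+\sum_{k\ne j}G_{jk}(1-w_k^*)+O(\delta).$$

The terms with $k>j$ contribute $O(\delta)$. Now apply Result 1. □

The next result shows that later sweeps preserve the decisions of the first. That small inclusion probabilities stay small was observed in [9, Main Result 1]. We need a version that is uniform in $p$, and we also need moderate probabilities to move to one.

**Result 3.** *Let $a\in(0,1/2]$ and $0<g_-\le g_+$ be constants. Let $\lambda\le0$, and suppose that $U\subset\{1,\dots,p\}$ satisfies:*

*(L1) $w_j^{(2)}\le e^{-aH}$ for $j\notin U$;*

*(L2) $g_j-\sum_{k\in U\setminus\{j\}}G_{jk}v_k\in[g_-,g_+]$ for all $j\in U$ and $v\in[0,g_+]^U$;*

*(L3) $g_+(g_--g_+/2)\ge|\lambda|/H+a$.*

*Then, for all $t\ge3$, we have $w_j^{(t)}\le e^{-cn}$ for $j\notin U$, and $w_j^{(t)}\ge1-e^{-aH/2}$ for every $j\in U$ with $w_j^{(2)}\ge a$.*

**Proof of Result 3:** We use induction on $t\ge2$. Suppose that $\tau^{(t-1)}\in\mathcal T$ and that $w_j=w_j^{(t)}\le1/n$ outside $U$. This holds for $t=2$ by Result 2, (L1) and (A2).

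By (L3), $g_->g_+/2$. By (L2), each $j\in U$ therefore satisfies

$$
\sum_{k\in U\setminus\{j\}}|G_{jk}|\le\frac{g_+-g_-}{g_+}<\frac12.
$$

Let $M_1$ and $M_0$ be the maxima of $|m_j|$ inside and outside $U$. Equation (4) gives

$$
M_1\le C+\{\tfrac12+O(\delta)\}M_1+CM_0/n,\qquad M_0\le C+CM_1+CM_0/n.
$$

Thus $m=O(1)$. By Result 1, $\tau^{(t)}\in\mathcal T$ and (8) holds.

For $j\notin U$, equation (8) and $H\le\delta n$ give $\eta_j\le CH-cn\le-cn/2$. This proves the first conclusion at time $t+1$. It also shows that $w_j^*\le1/n$ outside $U$ throughout the sweep.

For $v\in\mathbb R^U$ put

$$\Psi(v)_j=w_ju_j\Big(g_j-\sum_{k\in U\setminus\{j\}}G_{jk}v_k\Big).$$

This map is a contraction with factor $1/2$. By (L2) it maps $[0,g_+]^U$ into itself, so its fixed point lies in that cube. By (4), the vector $v=(w_km_k)_{k\in U}$ satisfies $v=\Psi(v)+O(\delta)$, and so is within $O(\delta)$ of the cube.

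It follows from (4) and (L2) that $m_j$ is within $O(\delta)$ of $[u_jg_-,u_jg_+]$ for $j\in U$. Hence $(w_k^*m_k)_{k\in U}$ is also within $O(\delta)$ of the cube, and $\nu_j$ is within $O(\delta)$ of $[g_-,g_+]$ for $j\in U$.

If $j\in U$ and $w_j\ge a$, then $u_j=1-O(\delta)$. The minimum of $m\nu-m^2/2$ over $[g_-,g_+]^2$ is $g_+(g_--g_+/2)$. So (8) and (L3) give $\eta_j\ge aH/2$. Therefore $w_j^{(t+1)}\ge1-e^{-aH/2}\ge a$, and the induction continues. □

### B.1. Proof of Main Result 1

Let $G_{jk}=\kappa r^{|j-k|}$ for $j\ne k$, and put $\zeta=\kappa r/(1-r)$ and $\bar g=1+2\zeta$. We assume that $\kappa=1$ or $2\zeta\le1/4$, so that $C_0$ is available.

The idea is to use the fractional inclusion probability of each retained variable to encode the distance to the next one.

**Result 4.** *Fix $0<s<\zeta/\bar g$ and a sufficiently large integer $L$. Suppose that $S=\{k_1<\dots<k_q\}$ satisfies*

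$$
k_1=2L,\qquad k_q=p-L,\qquad k_{i+1}-k_i\le L,\qquad \max_{j\in S}\sum_{k\in S\setminus\{j\}}G_{jk}\le s.
$$

*Then Algorithm 1 settles on $S$ for some $\lambda\in[-\bar gH/2,-H/2]$. The constants, including $\delta$, do not depend on $S$.*

**Proof of Result 4:** Take $L$ so large that $r^{L-1/2}\le(1-r)/2$ and $a_1=\zeta-\bar gs-2\zeta r^L>0$. Put

$$
x_0=\zeta r^{2L-1},\qquad a=\min\{a_1,\ x_0(1-\sqrt r)/2\},\qquad \omega(d)=x_0(r^{-d}-1)/\kappa.
$$

The function $\omega$ is increasing, and $a\le\omega(1/2)<\omega(L+1/2)\le1/2$.

Write $w=w^{(2)}$ and $x=\lambda/H+\bar g/2$. Summing the geometric series in (3) gives

$$
\eta_j/H=x-f_j+O(\delta),\qquad f_1=\zeta,\qquad f_{j+1}=r(f_j+\kappa w_j). \tag{9}
$$

Call $j$ *off* if $\eta_j\le-aH$. Then $w_j\le e^{-aH}\le\delta$. We construct compact intervals $I_1\supset\dots\supset I_q$ of values of $x$ with the following properties:

- On $I_i$, every $j<k_i$ outside $S$ is off.
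- On $I_i$, the numbers $w_{k_1},\dots,w_{k_i}$ lie in $[a,1/2]$.
- The function $w_{k_i}$ maps $I_i$ onto $[a,1/2]$.

We repeatedly use an elementary fact. If the image of a compact interval under a continuous function contains a compact interval $J$, then some compact subinterval has image exactly $J$.

*The first interval.* Let $x\in[x_0\sqrt r,x_0/\sqrt r]\subset[0,\zeta]$, so that $\lambda$ is in the stated range. For $j<2L$ we have $f_j\ge x_0/r$. Hence $x-f_j\le-2a$, and $j$ is off. It follows that $f_{2L}=x_0+O(\delta)$.

By (9), $\eta_{2L}\le-aH$ at the left endpoint and $\eta_{2L}\ge aH$ at the right endpoint. This gives $I_1$. On $I_1$ we have $\eta_{2L}=O(1)$, so $x=x_0+O(\delta)$.

*The inductive step.* Put $k=k_i$ and $d=k_{i+1}-k_i$. On $I_i$ we have $\eta_k=O(1)$, so (9) gives $f_k=x+O(\delta)=x_0+O(\delta)$. This estimate is obtained afresh for each $i$, so errors do not accumulate.

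Restrict to a subinterval that $w_k$ maps onto $[\omega(d-\frac12),\omega(d+\frac12)]$, and write $w_k=\omega(d')$. Then $f_k+\kappa w_k=x_0r^{-d'}+O(\delta)$. For $1\le l\le L$, if $k+1,\dots,k+l-1$ are off, then (9) yields

$$
\eta_{k+l}/H=x_0(1-r^{l-d'})+O(\delta). \tag{10}
$$

The main term is at most $-2a$ whenever $l\le d'-1/2$. By induction on $l$, the variables $k+1,\dots,k+d-1$ are off. For $l=d$, the main term is at most $-2a$ at $d'=d+1/2$ and at least $2a$ at $d'=d-1/2$. The image of $w_{k+d}$ therefore contains $[a,1/2]$, which gives $I_{i+1}$.

*The end of the sweep.* Choose $x\in I_q$ with $w_{k_q}=\omega(L+1/2)$. The calculation leading to (10) shows that the last $L$ variables are off.

*Later sweeps.* For $j\in S$,

$$
g_j=\bar g-\zeta(r^{j-1}+r^{p-j})\in[\bar g-2\zeta r^L,\ \bar g].
$$

The entries of $G$ are nonnegative, so (L2) holds with $U=S$, $g_+=\bar g$ and $g_-=\bar g-2\zeta r^L-\bar gs$. Moreover,

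$$
g_+(g_--g_+/2)=\bar g(\tfrac12+a_1)\ge|\lambda|/H+a.
$$

Result 3 now shows that the algorithm settles on $S$. □

**Proof of Main Result 1:** On the event (7), Result 4 applies to all admissible sets $S$ at once. It remains to count them.

(a) Here $\zeta=1$ and $\bar g=3$. If all gaps are at least 3, we may take $s=2\sum_{i\ge1}8^{-i}=2/7<1/3$.

Take $L\ge5$, and let $N_k$ count the compositions of $k$ with parts in $\{3,\dots,L\}$. Let $\theta_L>1$ solve $\sum_{d=3}^L\theta_L^{-d}=1$. We have $N_k\ge1$ for $k\ge3$, and $N_k=\sum_{d=3}^LN_{k-d}$ for $k\ge L+3$. By induction, $N_k\ge\theta_L^{k-L-2}$.

As $L\to\infty$, $\theta_L$ increases to the real root $1.4655\ldots$ of $\theta^3=\theta^2+1$. Fix a large $L$ with $\theta_L>1.46$. There are then at least $N_{p-3L}\ge1.46^p$ admissible sets for large $p$.

(b) Choose an integer $d_0$ with $s=2r^{d_0}/(1-r^{d_0})<\zeta/\bar g$. Repeat the argument of (a) with gaps in $\{d_0,\dots,L\}$, where $L\ge2d_0$. The corresponding root $\theta_L$ exceeds one.

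(c) Choose $\zeta\le\varepsilon/2$ so small that some $\theta<1/(2\bar g)$ has binary entropy greater than $1-\varepsilon/2$. Choose an integer $D$ with $\binom D{\lfloor\theta D\rfloor}\ge2^{(1-\varepsilon/2)D}$. Put $\kappa=\zeta(1-r)/r$, so that $\|G-I\|_\infty\le2\zeta\le\varepsilon$.

Divide the integers strictly between $2L$ and $p-L$ into consecutive blocks of length $D$ and a shorter remainder. Let $S$ consist of $2L$, $p-L$ and any $\lfloor\theta D\rfloor$ elements of each full block. Its gaps are at most $2D$, and for $j\in S$,

$$
\sum_{k\in S\setminus\{j\}}G_{jk}\le s:=\kappa\Big(2+\theta D+\frac{2\theta D}{1-r^D}\Big).
$$

As $r\uparrow1$, we have $s\to2\zeta\theta<\zeta/\bar g$. Fix $r$ with $s<\zeta/\bar g$ and $\kappa<1$, and then a large $L\ge2D$. The number of these sets is at least $2^{(1-\varepsilon/2)(p-3L-D)}$, which exceeds $2^{(1-\varepsilon)p}$ for large $p$. □

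### B.2. Proof of Main Result 2

We arrange for the first sweep to iterate, approximately, the circle map $\theta\mapsto K\theta$. Let $K\equiv3\pmod4$ be a large constant, chosen below, and put

$$
h=\frac\varepsilon4,\qquad \kappa=\frac{h^2}{100},\qquad R=\frac\kappa{\pi K},\qquad \varphi_k=-\frac\pi2+\frac{2\pi k}M\quad(1\le k\le M).
$$

Divide the last $MT$ variables into $T$ consecutive *layers* of size $M$. Write $(\ell,k)$ for the $k$th variable of layer $\ell$. Give each layer variable $j$ its own *companion* $j'$ among the first $p-MT$ variables. Up to symmetry, the off-diagonal entries of $G$ are zero except for

$$
G_{(\ell+1,k),(\ell,l)}=\frac\kappa M\cos(\varphi_k-K\varphi_l),\qquad
G_{jj'}=\begin{cases}h+R(\pi/2-\varphi_k),&j=(1,k),\\ h,&j=(\ell,k),\ \ell\ge2.\end{cases}
$$

Then $\|G-I\|_\infty\le h+2\kappa\le\varepsilon$. So $G$ is a correlation matrix, and $C_0=4/3$ serves for every $K$.

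Put $x=\lambda/H+1/2+h$ and $\Lambda=\{\lambda:|x|\le\delta\}$. Write $w=w^{(2)}$, and define the complex numbers

$$
F_\ell=\frac\kappa M\sum_{k=1}^M(1-w_{\ell,k})e^{\mathrm iK\varphi_k}.
$$

By (3), the first $p-MT$ variables have $\eta_j\le-hH/2$. Using (3) again,

$$
\frac{\eta_{1,k}}H=R\Big(\frac\pi2-\varphi_k\Big)+O(\delta),\qquad \frac{\eta_{\ell+1,k}}H=\operatorname{Re}(e^{-\mathrm i\varphi_k}F_\ell)+O(\delta). \tag{11}
$$

Call a layer variable an *edge variable* if $|\eta_j|<\delta H$.

**Result 5.** *Put $\theta_0=0$. On $\Lambda$, each $F_\ell$ is nonzero and has a continuous argument $\theta_\ell$, and*

$$
F_\ell=Re^{\mathrm iK\theta_{\ell-1}}+O(\delta). \tag{12}
$$

*Each edge variable of layer $\ell$ has $\varphi_k=\theta_{\ell-1}\pm\pi/2+O(\delta)$ modulo $2\pi$. In layer 1 only the plus sign occurs.*

**Proof of Result 5:** Suppose that $\ell=1$ or $|F_{\ell-1}|\ge R/2$. The statement about edge variables follows from (11). Equation (11) also shows that, for all but a fraction $O(\delta)$ of the indices $k$, the number $1-w_{\ell,k}$ is within $\delta$ of the indicator of $\cos(\varphi_k-\theta_{\ell-1})<0$.

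Since $1/M\le\delta$, comparison of the sum with its integral gives

$$
F_\ell=\frac\kappa{2\pi}\int_{\theta_{\ell-1}+\pi/2}^{\theta_{\ell-1}+3\pi/2}e^{\mathrm iK\varphi}\,d\varphi+O(\delta)=Re^{\mathrm iK\theta_{\ell-1}}+O(\delta).
$$

Here we used $e^{\mathrm iK\pi/2}=-\mathrm i$. Thus $|F_\ell|\ge R/2$, and the induction continues with the same constants. □

Equation (12) says nothing about changes smaller than $\delta$. To transmit those, every layer must contain many variables whose sigmoids are not saturated. The Gaussian noise supplies them.

**Result 6.** *There is $c_0>0$, not depending on $K$, such that for all sufficiently large $K$, with high probability,*

$$
\frac HM\sum_{k=1}^Mw_{\ell,k}(1-w_{\ell,k})\ge\frac{c_0}R\qquad\text{for all }\lambda\in\Lambda\text{ and }1\le\ell\le T. \tag{13}
$$

**Proof of Result 6:** The constants in this proof do not depend on $K$, although the required smallness of $\delta$ does.

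*Reduction to a finite net.* In the first sweep $(\widehat G+\alpha I)m=\widehat g$, so

$$
\nu_j=(\widehat G_{jj}+\alpha)m_j+\sum_{k<j}\widehat G_{jk}(1-w_k)m_k.
$$

For $j=(\ell,k)$ define

$$
\psi_j(\lambda,H',F)=\lambda+H'm_j\big\{\tfrac12m_j+G_{jj'}m_{j'}+\operatorname{Re}(e^{-\mathrm i\varphi_k}F)\big\}.
$$

We have $H\alpha=O(1)$ and $Hw_{j'}\le1$. Hence (5), Result 1 and (A4) give

$$\eta_j=\psi_j(\lambda,H_1,\widetilde F)+O(1).$$

Here $\widetilde F=0$ if $\ell=1$. Otherwise

$$
\widetilde F=\frac\kappa M\sum_l(1-w_{\ell-1,l})m_{\ell-1,l}e^{\mathrm iK\varphi_l}=F_{\ell-1}+O(\delta).
$$

The triple $(\lambda,H_1,\widetilde F)$ lies in the nonrandom set where $\lambda\in\Lambda$, $|H'/H-1|\le C\delta$ and $R/2\le|F|\le2R$, with $F=0$ instead in layer 1. Take a net of this set with spacings $1$, $1$ and $1/H$. It has $O(H^4)$ points, and moving to a nearest point changes each $\psi_j$ by $O(1)$.

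If $\eta_j=O(1)$, then $w_j(1-w_j)\ge c$. It therefore suffices to show that, for each layer and each net point, at least $cM/(RH)$ variables have $|\psi_j|\le1$. This event depends only on $m$. We bound its failure probability without conditioning on (7).

*One layer and one net point.* Replace $m$ by $\mathbf 1$ in $\psi_j$. The resulting function of $\varphi_k$ is

$$H'\{\operatorname{Re}(e^{-\mathrm i\varphi}F)+O(\delta)\},\quad\text{or, in layer 1,}\quad H'\{R(\pi/2-\varphi)+O(\delta)\},$$

where the error is constant in $\varphi$. This function has Lipschitz constant at most $4RH$. It has a zero $\varphi^*$, which is near $\pi/2$ in layer 1.

Let $\mathcal N$ consist of the variables in the layer whose angles are within $1/(R\sqrt H)$ of $\varphi^*$ on the circle. Then $N=|\mathcal N|\ge M/(4R\sqrt H)$, and the function is at most $4\sqrt H$ in absolute value at these angles.

The vector $m$ is Gaussian, with mean $\mathbf 1-\alpha Q^{-1}\mathbf 1=\mathbf 1+O(1/n)$ and covariance $Q^{-1}\widehat GQ^{-1}/H$. The eigenvalues of this covariance lie in $[1/(2H),2/H]$. We may therefore represent $m$ in distribution as

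$$m=m^\circ+z/\sqrt{2H},$$

where $z\sim N(0,I)$ is independent of the Gaussian vector $m^\circ$. A chi-squared tail bound gives, with probability at least $1-e^{-N}$,

$$
\sum_{j\in\mathcal N}\big\{(m_j^\circ-1)^2+(m_{j'}-1)^2\big\}\le CN/H.
$$

Condition on $m^\circ$ and the companion coordinates of $z$, and suppose that this inequality holds. For at least $N/2$ variables in $\mathcal N$, both $m_j^\circ-1$ and $m_{j'}-1$ are $O(H^{-1/2})$.

For each such variable, $\psi_j$ is a function of $z_j$ alone, with $|\psi_j|\le C_1\sqrt H$ at $z_j=0$. Its derivative is

$$
\frac{H'}{\sqrt{2H}}\big\{m_j+G_{jj'}m_{j'}+\operatorname{Re}(e^{-\mathrm i\varphi_k}F)\big\},
$$

which lies in $[\sqrt H/2,\sqrt H]$ for $|z_j|\le2C_1+2$. Thus $|\psi_j|\le1$ on a subinterval of this bounded range of length at least $H^{-1/2}$.

These events are conditionally independent, and each has probability at least $c/\sqrt H$. By the Chernoff bound, at least $cN/\sqrt H$ of them occur, except with probability $\exp(-cN/\sqrt H)$. Finally,

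$$
\frac N{\sqrt H}\ge\frac M{4RH}\ge\frac{K\log n}4 .
$$

For large $K$, the failure probability for one layer and one net point is at most $2n^{-6}$. There are $O(TH^4)=O(n^5)$ such pairs, so a union bound completes the proof. □

Fix $K$ large enough for Result 6 and such that $\pi Kc_0\ge21$. A dot will denote differentiation with respect to $x$.

**Result 7.** *If (13) holds, then $\dot\theta_\ell\ge10^\ell$ on $\Lambda$ for $1\le\ell\le T$.*

**Proof of Result 7:** Put $d_j=\dot\eta_j/H$, so that $\dot w_j=Hw_j(1-w_j)d_j$. Put $V_0=1$ and $V_\ell=(\kappa/M)\sum_k|\dot w_{\ell,k}|$. Differentiating the exact formula (5) gives

$$
d_j=1-\sum_{k<j}\widehat G_{jk}\Big\{\frac{H_1}Hm_jm_k+\frac{\tau^{(1)}}{H\tau^{(0)}}(Q^{-1})_{jk}\Big\}\dot w_k.
$$

Each factor in braces is $1+O(\delta)$. Let $d_j^*=\max_{k<j}|d_k|$, with $d_1^*=0$. Since $|\dot w_k|\le H|d_k|$, (A4) shows that replacing $\widehat G$ by $G$ costs $O(\delta d_j^*)$. The term from a companion is also $O(\delta d_j^*)$, since $Hw_{j'}\le\delta$.

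Up to the end of layer 1 we thus have $d_j=1+O(\delta d_j^*)$, and so $d_j\in[1/2,2]$ by induction on $j$. For $j=(\ell+1,k)$ with $\ell\ge1$, we have

$$
d_j=1+\operatorname{Re}(e^{-\mathrm i\varphi_k}\dot F_\ell)+O\big(\delta(V_\ell+d_j^*)\big). \tag{14}
$$

We prove two statements by induction on $\ell\ge1$.

(I) All variables up to the end of layer $\ell$ have $|d_j|\le2V_{\ell-1}$. An edge variable of layer $\ell$ with angle near $\theta_{\ell-1}\pm\pi/2$ has $\pm d_j\ge V_{\ell-1}/2$.

(II) We have $V_\ell\ge10V_{\ell-1}$ and $|\dot F_\ell-\mathrm ie^{\mathrm i\theta_\ell}V_\ell|\le V_\ell/10$.

Statement (I) holds for $\ell=1$, because only the plus sign occurs there.

*(I) implies (II).* A variable of the layer that is not an edge variable has $Hw_j(1-w_j)\le\delta$. Together these variables contribute at most $\delta$ to the left side of (13), and at most $2\kappa\delta V_{\ell-1}$ to $V_\ell$. The edge variables therefore give

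$$
V_\ell\ge\frac\kappa2\Big(\frac{c_0}R-\delta\Big)V_{\ell-1}\ge10V_{\ell-1}.
$$

For an edge variable, $e^{\mathrm iK\varphi_k}=\mp\mathrm ie^{\mathrm iK\theta_{\ell-1}}+O(\delta)$, and $\dot w_j$ has sign $\pm$. By (12), in both cases

$$
-\dot w_je^{\mathrm iK\varphi_k}=|\dot w_j|\{\mathrm ie^{\mathrm i\theta_\ell}+O(\delta)\}.
$$

Summing over the layer gives $\dot F_\ell=V_\ell\{\mathrm ie^{\mathrm i\theta_\ell}+O(\delta)\}$, which proves (II).

*(I) and (II) imply (I) for $\ell+1$.* We have $|\dot F_\ell|\le V_\ell$ and $V_\ell\ge10$. Induction along the layer in (14) gives $|d_j|\le2V_\ell$. An edge variable has $e^{-\mathrm i\varphi_k}\mathrm ie^{\mathrm i\theta_\ell}=\pm1+O(\delta)$. So (14) gives $\pm d_j\ge\{0.8-O(\delta)\}V_\ell\ge V_\ell/2$.

Finally, (II) and $|F_\ell|\le2R$ yield

$$
\dot\theta_\ell=\operatorname{Im}(\dot F_\ell/F_\ell)\ge\frac{0.9V_\ell}{2R}\ge10^\ell.\qquad\square
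$$

**Proof of Main Result 2:** Let $x<x'$ correspond to two points of $\Lambda$, with $x'-x\ge10^{1-T}$. Put $\Delta_\ell=\theta_\ell(x')-\theta_\ell(x)$. Then $\Delta_0=0$, and $\Delta_{T-1}\ge1$ by Result 7.

By (12), the continuous function $\theta_\ell-K\theta_{\ell-1}$ stays within $O(\delta)$ of a single multiple of $2\pi$. Hence $\Delta_\ell=K\Delta_{\ell-1}+O(\delta)$. The first $\ell$ with $\Delta_\ell\ge1/K$ therefore satisfies $\ell\le T-1$ and $\Delta_\ell\le2$. In particular, $\sin(\Delta_\ell/2)\ge1/(3K)$.

Put $\bar\theta=\{\theta_\ell(x)+\theta_\ell(x')\}/2$ and $a=R/(4K)$. Let $j$ be the variable of layer $\ell+1$ whose angle is nearest to $\bar\theta-\pi/2$ on the circle. By (11) and (12),

$$
\frac{\eta_j(x)}H=R\sin\frac{\Delta_\ell}2+O(\delta)\ge a,\qquad \frac{\eta_j(x')}H=-R\sin\frac{\Delta_\ell}2+O(\delta)\le-a.
$$

Thus $w_j^{(2)}(x)\ge1/2$ and $w_j^{(2)}(x')\le e^{-aH}$. The variable nearest to $\bar\theta+\pi/2$ has the same properties with $x$ and $x'$ exchanged.

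It remains to check that Result 3 applies at every $\lambda\in\Lambda$. Take $U=\{j:w_j^{(2)}>e^{-aH}\}$, so that (L1) holds. Since $a\le h/2$, this set contains only layer variables. For $j\in U$,

$$
|g_j-1-h|\le2\kappa,\qquad \sum_{k\in U\setminus\{j\}}|G_{jk}|\le2\kappa.
$$

So (L2) holds with $g_\pm=1+h\pm6\kappa$, since $g_+\le2$. Finally,

$$
g_+(g_--g_+/2)\ge\tfrac12(1+h)^2-10\kappa=\tfrac12+h+0.4h^2\ge|\lambda|/H+a,
$$

which is (L3). Result 3 gives the stated bounds for all $t\ge3$. □

### B.3. Proof of Main Result 3

(a) Put $\widehat\beta_j=X_j^Ty/n$ and $u_j=w_j/(w_j+\alpha)$. When $X^TX=nI$, equation (2) reads

$$
\eta_j=\lambda+n\tau^{(t)}\big\{\widehat\beta_j^2(u_j-u_j^2/2)-\sigma_\beta^2(1-u_j)/2\big\}.
$$

Within a sweep, this is the same function of $|\widehat\beta_j|$ and $w_j$ for every $j$, and it is nondecreasing in both. By induction on $t$, $|\widehat\beta_j|\ge|\widehat\beta_k|$ implies $w_j^{(t)}\ge w_k^{(t)}$ for every $\lambda$. Every selected model is therefore an upper level set of $|\widehat\beta_j|$.

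(b) We use induction over sweeps and updates. While all current inclusion probabilities are at least $1-\delta$, Result 2 gives $\eta_j\ge H\{\varepsilon/2-O(\delta)\}\ge\varepsilon H/4$. The updated probability is then at least $1-e^{-\varepsilon H/4}\ge1-\delta$.

(c) The matrix $G^{-1}$ has a positive diagonal and is strictly diagonally dominant, with a margin independent of $p$. For $G_{jk}=r^{|j-k|}$ this follows from its tridiagonal form. In the other cases it follows from $\|G^{-1}-I\|_\infty\le1/3$. By (A3), $\widehat G^{-1}$ has the same property.

For each $S$, the matrix $(\widehat G_{SS})^{-1}$ is a Schur complement in $\widehat G^{-1}$, and so is also strictly diagonally dominant with a positive diagonal. Hence $(\widehat G_{SS})^{-1}v$ has the same signs as $v$ for every sign vector $v$.

The Lasso path is continuous and piecewise linear. On a piece with support $S$ and signs $v$, the derivative of the active coefficients with respect to the penalty is a positive multiple of $-(\widehat G_{SS})^{-1}v$. Each absolute coefficient is therefore nonincreasing in the penalty, and the supports are nested. □
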